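# Minimax-Optimal Distributed Dual Proximal Gradient Method for Every Network and Every Coupling Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a network of agents whose strongly convex composite costs are tied together by affine constraints. The distributed dual proximal gradient algorithm of Wang and Hu solves this problem at an ergodic rate $\mathcal O(1/T)$. We determine, up to universal constants, the best dimension-free rate for each graph and each coupling matrix. The rate is $1/T^2$ times a constant given by a conic program, and the lower bound covers all randomized algorithms with messages of any size. An accelerated algorithm with the local operations of Wang and Hu attains it. This algorithm also converges to a dual solution, with dual error $o(1/T^2)$ on every fixed instance. A version that sends one multiplier vector per link and iteration is optimal up to polylogarithmic factors, whatever the number of constraints.

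## I. Introduction

### A. Background and Motivation

In resource allocation and economic dispatch, agents with private costs must satisfy a shared constraint $Ax=b$. Wang and Hu [1] proposed a distributed dual proximal gradient (DDPG) algorithm for this task. An iteration costs each agent one conjugate gradient, one proximal mapping and one exchange with its neighbors. Their main theorems give convergence of the iterates and an ergodic $\mathcal O(1/T)$ bound on the dual error and the consensus violation.

The difficulty of the problem depends on how $A$ lies on the graph. A strong constraint among neighbors and a weak constraint among distant agents should both be cheap. Separate condition numbers for the graph and the matrix cannot express this, so we ask for the best rate for each pair.

### B. Literature Review

Let $N$ be the number of agents, $\kappa$ the condition number of the graph Laplacian, $h$ the largest local dual smoothness constant, and $R$ the norm of an optimal multiplier. The closest results are the following.

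- **Coupled problems.** A non-ergodic rate $\mathcal O(1/T^2)+\mathcal O(1/T)$ is given in [2], which also treats inequalities. Linear rates hold under further smoothness conditions [3], [4]. Costs with bounded subgradients are treated in [5].
- **Acceleration through consensus.** A smooth dual can be treated as a consensus problem. This gives $1/T^2$ rates, with a logarithmic loss in [6] and without it by [7], [8]. The resulting bound is at best of order $Nh\kappa R^2/T^2$. Convergence of the iterates is proved in [8], and little-o rates for accelerated augmented Lagrangian methods in [9].
- **Exact dual gradients.** Fast dual methods [10], [11] have rate $\mathcal O(1/T^2)$, but each iteration collects the whole residual of every constraint.
- **Lower bounds.** Those of [4], [5], [12] concern span-restricted algorithms. They match the gossip upper bounds on specially chosen graphs and matrices.

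The exponent 2 is therefore known. Our contributions concern arbitrary coupling matrices.

- We give an accelerated DDPG algorithm with dual and primal rates governed by a joint quantity of the graph and the constraints (Theorems 1 and 2). It solves no local subproblem.
- We prove a matching lower bound for every graph and every coupling matrix (Theorem 3).
- We show that matrix-valued edge weights reach this bound, up to polylogarithmic factors, with the message size of DDPG (Theorem 4).

Our constant is always $\mathcal O(Nh\kappa)$, and it can be smaller by a factor of order $N^3$.

Several tools are borrowed. The algorithm combines FISTA [13], Tikhonov regularization, and an inexact method of multipliers, used for networks in [14]. The weight design extends the fastest-mixing program of [15]. The hard instances build on Nesterov's chain [16] and on the flat links and random rotations of [17]. Theorem 4 uses random partitions [18] in the manner of [19].

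Sections II and III give the preliminaries and the problem. Section IV develops the algorithm, Section V states the results, Section VI gives an example, and Section VII concludes. The main proofs are in the Appendix.

## II. Preliminaries

### A. Notations

The norm $\|\cdot\|$ is Euclidean or spectral, and $\|\cdot\|_F$ is the Frobenius norm. We write $\langle u,v\rangle_W=u^\top Wv$ and $\|u\|_W^2=\langle u,u\rangle_W$. The symbols $\lesssim$ and $\asymp$ hide only universal constants.

### B. Graph Theory

The graph $G$ has vertices $1,\dots,N$ and hop distances $d_{ij}$. Put $d'_{ij}=\max\{1,d_{ij}\}$ and $D=\max_{i,j}d'_{ij}$. A sum over $ij$ counts each edge once.

**Lemma 1** ([18]; see also [19]). There is a universal $c_0$ with the following property. For every $N$-point metric space and every $\Delta>0$, there is a random partition into cells of diameter at most $\Delta$ such that each point, with probability at least $1/2$, is at distance at least $\Delta/(c_0\log 2N)$ from all other cells.

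### C. Fenchel Conjugate and Proximal Mapping

The conjugate of $\psi$ is $\psi^\diamond$, and $\mathrm{prox}^\alpha_\psi[v]=\arg\min_u\{\psi(u)+\|u-v\|^2/(2\alpha)\}$. A proper closed convex $\psi$ is $\sigma$-strongly convex exactly when $\psi^\diamond$ is $(1/\sigma)$-smooth.

Let $\Psi=S+Q$, with $S$ convex and $L$-smooth and $Q$ proper, closed and convex. FISTA starts from $\tilde\lambda_1=\lambda_0$, $t_1=1$, and iterates
$$\lambda_k=\mathrm{prox}_Q^{1/L}\big[\tilde\lambda_k-\tfrac1L\nabla S(\tilde\lambda_k)\big],\quad t_{k+1}=\tfrac{1+\sqrt{1+4t_k^2}}2,\quad \tilde\lambda_{k+1}=\lambda_k+\tfrac{t_k-1}{t_{k+1}}(\lambda_k-\lambda_{k-1}).$$
Let $\ell_k\le\Psi$ be the sum of two linearizations: that of $S$ at $\tilde\lambda_k$, and that of $Q$ at $\lambda_k$ with the subgradient produced by the proximal step.

**Lemma 2** (cf. [13], [20]). The weights $t_k/t_K^2$, $1\le k\le K$, sum to one. For all $\lambda$,
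$$\Psi(\lambda_K)\le\sum_{k=1}^K\frac{t_k}{t_K^2}\ell_k(\lambda)+\frac{2L}{K^2}\|\lambda-\lambda_0\|^2 .$$

*Proof.* Smoothness gives $\Psi(\lambda_k)\le\ell_k(v)+\frac L2(\|v-\tilde\lambda_k\|^2-\|v-\lambda_k\|^2)$ for all $v$. Take $v=(1-1/t_k)\lambda_{k-1}+\lambda/t_k$ and multiply by $t_k^2$. The inequalities telescope, since $\ell_k\le\Psi$ and $t_k^2-t_k=t_{k-1}^2$ with $t_0=0$. Finally, $t_K\ge K/2$. ∎

## III. Problem Formulation

The agents solve
$$\text{(P1)}\qquad\min_x\ \sum_i\big(f_i(x_i)+g_i(x_i)\big)\quad\text{s.t.}\quad Ax=\sum_iA_ix_i=b\in\mathbb R^B .$$
The indicator of any local constraint set is included in $g_i$.

**Assumption 1.** $G$ is undirected and connected, with $N\ge2$.

**Assumption 2.** The functions $f_i,g_i$ are proper, closed and convex, and $f_i$ is $\sigma_i$-strongly convex with $\sigma_i>0$.

**Assumption 3.** The dual problem (P2) below has a solution.

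The analysis in [1] also starts from a dual solution, and in addition assumes that $f_i$ is differentiable.

To describe what is known about $A$ when the algorithm is tuned, write
$$A_i=C_iH_i,\qquad\|H_i\|^2\le\sigma_i .$$
Here $C=[C_1,\dots,C_N]$ is known and has full row rank, while $H_i$ is private. This is no restriction. If only positive bounds $h_i\ge\|A_i\|^2/\sigma_i$ are known, take $C_i=\sqrt{h_i}\,I$. If $A$ is known and has full row rank, take $C_i=A_i/\sqrt{\sigma_i}$. Let $\Pi$ be the orthogonal projector onto $\ker C$.

Put $q_i=g_i^\diamond$. In one *round*, each agent evaluates $(f_i^\diamond,\nabla f_i^\diamond)$ once, evaluates a proximal mapping of $q_i$ once, and then exchanges messages with its neighbors.

## IV. Distributed Optimization Algorithm Development

### A. Dual Problem

As in [1], give $g_i$ its own copy $z_i$ of $x_i$, and dualize $Ax=b$ and $x_i=z_i$:
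$$\text{(P2)}\qquad\min_{\eta,\mu}\ \Gamma(\eta,\mu)=b^\top\eta+\sum_i\big(f_i^\diamond(-A_i^\top\eta-\mu_i)+q_i(\mu_i)\big).$$
At a solution, $x_i^*=\nabla f_i^\diamond(-A_i^\top\eta^*-\mu_i^*)$ satisfies $Ax^*=b$ and $x_i^*\in\partial q_i(\mu_i^*)$. Hence $x^*$ solves (P1), with value $F^*=-\Gamma^*$.

Agent $i$ needs only $C_i^\top\eta$, so full consensus on $\eta$ is more than the problem requires. We use the following structure instead.

**Definition 1.** A *mixing system* consists of matrices $0\preceq W\preceq I$, $V=[V_1,\dots,V_N]$ and $E$ such that:

- (M1) $\operatorname{range}E=\ker W$, $\ V^\top E=C^\top$ and $\|V\|\le1$;
- (M2) $V_i^\top W^lV_j=0$ whenever $0\le l<d_{ij}$;
- (M3) $\|\Pi V^\top u\|\le\|u\|_W$ for all $u$.

Its *mass* is $m=\|E\|^2$. Let $\mathcal M=\mathcal M(G,C)$ be the infimum of the masses. By (M1), $\mathcal M\ge\|C\|^2$.

The basic examples are *edge systems*. Choose $B\times B$ edge weights $\Omega_{ij}\succ0$ with
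$$\min_\eta\sum_i\|C_i^\top(\eta_i-\eta)\|^2\le\sum_{ij}\|\eta_i-\eta_j\|^2_{\Omega_{ij}}\quad\text{for all }\eta_1,\dots,\eta_N. \tag{1}$$
Put $S_i=C_iC_i^\top+2\sum_{j\sim i}\Omega_{ij}$ and $u=(S_i^{1/2}\eta_i)_i$. Let $\|u\|_W^2$ be the right side of (1), and define $V_i^\top u=C_i^\top\eta_i$ and $E\eta=(S_i^{1/2}\eta)_i$. The choice of $S_i$ gives $W\preceq I$ and $\|V\|\le1$. Sparsity gives (M2), and (1) is (M3). The mass is $\|CC^\top+4\sum_{ij}\Omega_{ij}\|$.

For any mixing system, put $\eta(u)=(CC^\top)^{-1}CV^\top u$. The linear map $u\mapsto u-E\eta(u)$ vanishes on $\ker W$. So for some $\chi\ge1$ and all $u$,
$$V^\top(u-E\eta(u))=\Pi V^\top u,\qquad\|u-E\eta(u)\|^2\le\chi\|u\|_W^2. \tag{2}$$

Let $\beta$ be the projection of $(H_i\nabla f_i^\diamond(0))_i$ onto $\{\beta:C\beta=b\}$. For $\lambda=(u,\mu)$, define
$$\Phi(\lambda)=\sum_i\big(f_i^\diamond(-H_i^\top V_i^\top u-\mu_i)+\beta_i^\top V_i^\top u+q_i(\mu_i)\big),\qquad\|\lambda\|^2=\|u\|^2+\sum_i\frac{\|\mu_i\|^2}{\sigma_i}.$$
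Since $\Phi(E\eta,\mu)=\Gamma(\eta,\mu)$, Problem (P2) is equivalent to
$$\text{(P3)}\qquad\min_\lambda\ \Phi(\lambda)\quad\text{s.t.}\quad Wu=0 .$$
Let $\lambda^*=(E\eta^*,\mu^*)$ be its least-norm solution, and put $\Theta=\|\lambda^*\|^2$. Every solution $(\eta,\mu)$ of (P2) satisfies $\Theta\le m\|\eta\|^2+\sum_i\|\mu_i\|^2/\sigma_i$.

### B. Accelerated DDPG Algorithm

Gradients and proximal steps in $\lambda$ refer to the norm above. In this norm the smooth part of $\Phi$ is 2-smooth, because $\|V\|\le1$ and $\|H_i\|^2\le\sigma_i$.

**Algorithm 1.** Let $J=\lceil\log_4\chi\rceil$, $\lambda^0=0$ and $\xi^0=0$. For stages $s=0,1,\dots$:

1. Set $\varepsilon_s=4^{-\max\{s,J\}}$ and $\Psi_s(\lambda)=\Phi(\lambda)+\frac{\varepsilon_s}2\|\lambda\|^2+\frac{15}2\|u+\xi^s\|_W^2$.
2. From $\lambda^s$, run $K=433/\sqrt{\varepsilon_s}$ FISTA steps on $\Psi_s$, with $L=18$ and $Q=\sum_iq_i$. Call the result $\lambda^{s+1}=(u^{s+1},\mu^{s+1})$.
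3. Set $\xi^{s+1}=\xi^s+u^{s+1}$.
4. Output $\eta^{s+1}=\eta(u^{s+1})$ and $\mu^{s+1}$. Also output the averages $\bar x,\bar z$ of this stage's points $x,z$ below, with weights $t_k/t_K^2$.

At an extrapolated point $(\tilde u,\tilde\mu)$, one step reads
$$\begin{aligned}
x_i&=\nabla f_i^\diamond(-H_i^\top V_i^\top\tilde u-\tilde\mu_i),& r_i&=\beta_i-H_ix_i,\\
\nu_i&=(1-\tfrac{\varepsilon_s}{18})\tilde\mu_i+\tfrac{\sigma_i}{18}x_i,&\mu_i^+&=\mathrm{prox}_{q_i}^{\sigma_i/18}[\nu_i],\\
z_i&=\tfrac{18}{\sigma_i}(\nu_i-\mu_i^+),& u^+&=\tilde u-\tfrac1{18}\big(Vr+\varepsilon_s\tilde u+15W(\tilde u+\xi^s)\big).
\end{aligned}$$

**Remark 1.** For an edge system, write $\xi^s=(S_i^{1/2}\xi_i)_i$. The last update becomes
$$\eta_i^+=(1-\tfrac{\varepsilon_s}{18})\tilde\eta_i-\tfrac1{18}S_i^{-1}\Big(C_ir_i+15\sum_{j\sim i}\Omega_{ij}(\tilde\eta_i+\xi_i-\tilde\eta_j-\xi_j)\Big).$$
Each agent sends one vector in $\mathbb R^B$ per step, as in DDPG.

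**Remark 2.** Every mixing system can be run at one step per round. Number the steps consecutively across stages. By induction, $\tilde u$ at step $t$ equals $\sum_{t'<t}\pi_{t,t'}(W)Vr^{t'}$, for fixed polynomials with $\deg\pi_{t,t'}<t-t'$. By (M2), $V_i^\top\tilde u$ involves $r_j^{t'}$ only if $d_{ij}<t-t'$. It therefore suffices to relay the residuals along shortest paths, with up to $N$ of them in a message.

Computing $\beta$, and each $\eta^{s+1}$, requires one network-wide sum of vectors in $\mathbb R^B$. Such a sum takes at most $2D$ rounds on a spanning tree. The output sums run alongside the later stages.

## V. Main Result

### A. Convergence Analysis

**Theorem 1.** Under Assumptions 1–3, for any mixing system, $\lambda^s\to\lambda^*$. In particular, $(\eta^s,\mu^s)$ converges to a solution of (P2).

**Theorem 2.** Under the same assumptions, let $T\ge866(J+2)2^J+8D+2$. Let $(\hat\eta,\hat\mu,\bar x,\bar z)$ be the latest output available after $T$ rounds. Then
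$$\Gamma(\hat\eta,\hat\mu)-\Gamma^*\lesssim\frac{\Theta}{T^2},\qquad\Big|\sum_i\big(f_i(\bar x_i)+g_i(\bar z_i)\big)-F^*\Big|\lesssim\frac\Theta{T^2},$$
$$\frac{\|A\bar x-b\|^2}m+\sum_i\sigma_i\|\bar x_i-\bar z_i\|^2\lesssim\frac{\Theta}{T^4}.$$
On each fixed instance, $\Gamma(\hat\eta,\hat\mu)-\Gamma^*=o(1/T^2)$.

Both theorems are proved in Appendix A. All agents hold the same $\hat\eta$, so the output has no consensus violation.

### B. Minimax Complexity Analysis

A *certificate* is a nonzero real symmetric polynomial matrix $X(\tau)$, with blocks matching those of $C$, such that
$$\deg X_{ij}\le d'_{ij},\qquad X_{ii}'\succeq0,\qquad CX(0)=0,\qquad X(\tau)\succeq0\ \text{ on }[0,1].$$
Here $X'$ is the derivative. These conditions force $\operatorname{tr}X(1)>0$.

**Lemma 3.** With the supremum taken over all certificates,
$$\mathcal M(G,C)=\sup_X\frac{\operatorname{tr}\big(CX'(0)C^\top\big)}{\operatorname{tr}X(1)}.$$

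The proof is in Appendix B.

Fix $G$, $C$, the moduli $\sigma_i$, and positive radii $R,R_1,\dots,R_N$. Let $\mathcal P_k$ consist of the instances that satisfy Assumptions 1–3 with known matrices $C_i\otimes I_k$, and that have a dual solution with $\|\eta\|\le R$ and $\|\mu_i\|\le R_i$. Thus $k$ commodities share one coupling pattern. Define
$$\mathrm{err}_T=\sup_k\ \inf_{\text{algorithms}}\ \sup_{\mathcal P_k}\ \mathbb E\big[\Gamma(\hat\eta,\hat\mu)-\Gamma^*\big].$$
The infimum is over all randomized $T$-round algorithms. There is no span condition and no limit on message size.

**Theorem 3.** For every $G$ and $C$ there is $T_0(G,C)$ such that, for all $T\ge T_0$,
$$\mathrm{err}_T\asymp\frac{\mathcal M(G,C)R^2+\sum_iR_i^2/\sigma_i}{T^2}.$$
Algorithm 1 attains the upper bound. The lower bound of order $\mathcal MR^2/T^2$ already holds when $g_i=0$, $A_i=\sqrt{\sigma_i}\,C_i\otimes I_k$, and every agent knows $A$ and $b$.

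The proof is in Appendix C.

### C. Complexity with Short Messages

Let $\mathcal W$ be the infimum of $\|\sum_{ij}\Omega_{ij}\|$ subject to (1). This is a semidefinite program, and allowing $\Omega_{ij}\succeq0$ does not change its value.

**Theorem 4.** For every $G$ and $C$,
$$\mathcal M\le\|C\|^2+4\mathcal W\lesssim\log^2(2N)\,\log^2(2D)\,\mathcal M .$$

The proof is in Appendix D. Thus the iteration of Remark 1 is minimax-optimal up to a polylogarithmic factor that depends on neither $B$ nor the conditioning of $C$.

**Remark 3.** Two explicit choices of weights recover the earlier bounds.

- Let $h=\max_i\|C_i\|^2$, and let $\tau_2$ be the least positive Laplacian eigenvalue. Then $\Omega_{ij}=(h/\tau_2)I$ satisfies (1), so $\mathcal W\le Nh\kappa/2$.
- Fix a root $o$, and for each $i$ add $d_{io}C_iC_i^\top$ to every edge of a shortest path from $i$ to $o$. Cauchy–Schwarz gives (1) with $\eta=\eta_o$. So $\mathcal W\le\|\sum_id_{io}^2C_iC_i^\top\|\le D^2\|C\|^2$.

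**Remark 4.** The universal constants are large, and the tuning uses $G$ and $C$ offline. The lower bound lets $k$ grow with $T$, so it is consistent with the little-o rate.

The costs $f_i$ in the lower bound need not be differentiable. If $CC^\top$ is a multiple of $I$, they can be made so by adding $\delta\|\theta\|^2$ to each $\varphi_i$ in Appendix C. This known term reveals nothing, does not increase the norm of the minimizer, and lowers the error by at most $\mathcal O(\delta)$.

## VI. Illustrative Example

Let $G$ be a path and $\sigma_i=1$. Agent $i$ has two variables $(x_i,x_i')$, which its cost may couple. Impose local constraints and one weak global constraint:
$$x_l-x_{l+1}=b_l\quad(l<N),\qquad N^{-3/2}\sum_ix_i'=b_N .$$
Take $C=A$, so that $\|C\|^2\le4$. With coordinate vectors $e_l$, set $\Omega_{l,l+1}=e_le_l^\top+N^{-1}e_Ne_N^\top$. To verify (1), take coordinate $l<N$ of $\eta$ from $\eta_l$ and coordinate $N$ from $\eta_1$. The weights sum to at most $I$, so $\mathcal M\le8$ for every $N$.

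By comparison, a fast dual method with one global sum per iteration has constant $D^2\|A\|^2\asymp N^2$. The consensus route has constant $Nh\kappa\asymp N^3$.

This last loss is unavoidable for any dimension-free guarantee that uses only the numbers $h_i=\|A_i\|^2\ge1$. For $C_i=\sqrt{h_i}\,I$, put $a_i=(i-\frac{N+1}2)e_1/\sqrt{h_i}$. The certificate $X_{ij}(\sin^2\frac\omega2)=\cos((i-j)\omega)\,a_ia_j^\top$ then gives $\mathcal M\ge N(N^2-1)/3$.

## VII. Conclusion

The ergodic $\mathcal O(1/T)$ guarantee of [1] can be replaced, using the same local oracles, by a rate that is minimax-optimal for each network and each coupling matrix. We have not determined whether the logarithms in Theorem 4 are necessary, or how small $T_0(G,C)$ can be.

## Appendix

Auxiliary notation is local to each part.

### A. Proof of Theorems 1 and 2

*Step 1: the multiplier.* The residual $r^*=\beta-(H_ix_i^*)_i$ lies in $\ker C$. Hence $Vr^*\perp\ker W$, and there is $\xi^*$ with $15W\xi^*=-Vr^*$. It follows that $-(15W\xi^*,0)\in\partial\Phi(\lambda^*)$. Since $\beta$ is a projection onto a set containing $(H_ix_i^*)_i$,
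$$\|r^*\|^2\le\sum_i\sigma_i\|\nabla f_i^\diamond(0)-x_i^*\|^2\le\sum_i\|A_i^\top\eta^*+\mu_i^*\|^2/\sigma_i\le2\Theta .$$
By (M3), $15\|\xi^*\|_W\le\|r^*\|$. Define
$$a_s=\sqrt{\varepsilon_s}\|\lambda^s-\lambda^*\|,\qquad c_s=\sqrt{15}\|\xi^s-\xi^*\|_W,\qquad\mathcal E_s=c_s+a_s/16 .$$
Then $\mathcal E_0\le\sqrt\Theta$.

*Step 2: an exact stage.* Fix $s$ and drop it from the notation. Let $\lambda^\circ$ minimize $\Psi_s$, let $r^\circ$ be its residual, and put $\xi^\circ=\xi+u^\circ$. Define $a^\circ,c^\circ$ from $\lambda^\circ,\xi^\circ$ as above. Put
$$p=\|r^\circ-r^*\|,\qquad\rho_s^2=\max\{\Theta-\|\lambda^\circ\|^2,\ \varepsilon\chi\Theta\}\le\Theta,\qquad v=\sqrt\varepsilon\,\rho_s .$$
Optimality gives $-\varepsilon\lambda^\circ-(15W\xi^\circ,0)\in\partial\Phi(\lambda^\circ)$. Cocoercivity of $\nabla f_i^\diamond$ and monotonicity of $\partial q_i$ yield
$$p^2\le-\varepsilon\langle\lambda^\circ,\lambda^\circ-\lambda^*\rangle+15\langle\xi^\circ-\xi^*,\xi-\xi^\circ\rangle_W .$$
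Since $2\langle\lambda^\circ,\lambda^\circ-\lambda^*\rangle=\|\lambda^\circ-\lambda^*\|^2+\|\lambda^\circ\|^2-\Theta$, we obtain
$$p^2+\tfrac12(a^\circ)^2\le cc^\circ-(c^\circ)^2+\tfrac12v^2. \tag{3}$$

For $w=\xi^\circ-\xi^*$, optimality in $u$ gives $15Ww=-V(r^\circ-r^*)-\varepsilon u^\circ$. Take the inner product with $w-E\eta(w)$, and use (2), (M3) and $\varepsilon\chi\le1$:
$$\sqrt{15}\,c^\circ\le p+\varepsilon\sqrt\chi\,\|\lambda^\circ\|\le p+a^\circ+v .$$
By Cauchy–Schwarz and (3),
$$15(c^\circ)^2\le5\big(p^2+\tfrac12(a^\circ)^2+\tfrac12v^2\big)\le5\big(cc^\circ-(c^\circ)^2+v^2\big).$$
Thus $4(c^\circ)^2\le cc^\circ+v^2$. Together with (3), this gives
$$c^\circ\le c/4+v/2,\qquad a^\circ\le c+v. \tag{4}$$

*Step 3: the computed stage.* Let $e=\Psi_s(\lambda^{s+1})-\Psi_s(\lambda^\circ)$. Lemma 2 and $72\cdot51^2<433^2$ give $\sqrt{2e}\le(a+a^\circ)/51$. The quadratic terms of $\Psi_s$ give
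$$2e\ge\varepsilon\|\lambda^{s+1}-\lambda^\circ\|^2+15\|u^{s+1}-u^\circ\|_W^2 .$$
So $a_{s+1}\le a^\circ+\sqrt{2e}$ and $c_{s+1}\le c^\circ+\sqrt{2e}$. By (4), $\mathcal E_{s+1}\le\frac13\mathcal E_s+\frac7{12}v$. Since $\sqrt{\varepsilon_s}\le2^{-s}$,
$$2^{s+1}\mathcal E_{s+1}\le\tfrac23\,2^s\mathcal E_s+\tfrac76\rho_s,\qquad\text{and hence}\qquad2^s\mathcal E_s\le\tfrac72\sqrt\Theta. \tag{5}$$

*Step 4: convergence.* From now on $s\ge J$, so $\varepsilon=4^{-s}$. By (4) and (5), the points $\lambda^\circ$ are bounded, $\|\xi^s\|_W$ is bounded, and $\|u^\circ\|_W\to0$. The inequality $\Psi_s(\lambda^\circ)\le\Psi_s(\lambda^*)$ then gives $\limsup\Phi(\lambda^\circ)\le\Gamma^*$.

By lower semicontinuity, every cluster point of the $\lambda^\circ$ solves (P3), so its squared norm is at least $\Theta$. Thus $\rho_s\to0$, and (5) gives $2^s\mathcal E_s\to0$. Since $\|\lambda^s-\lambda^*\|=2^sa_s$, Theorem 1 follows.

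*Step 5: the dual error.* Put $\Delta(\lambda)=\Phi(\lambda)-\Gamma^*+15\langle\xi^*,u\rangle_W$. This is the sum of the Bregman divergences of the $f_i^\diamond$ and the $q_i$ from the optimum.

A nonnegative $(1/\sigma)$-smooth function $\phi$ satisfies $\|\nabla\phi\|^2\le2\phi/\sigma$, and hence $\phi(y+\delta)\le2\phi(y)+\|\delta\|^2/\sigma$. Apply this to the divergences of the $f_i^\diamond$. With (2) and (M3), it gives
$$\Gamma(\eta(u),\mu)-\Gamma^*\le2\Delta(\lambda)+\|u\|_W^2 .$$
Write $\mathrm{gap}=\Gamma(\eta^{s+1},\mu^{s+1})-\Gamma^*$. Since $15\langle\xi-\xi^*,u\rangle_W\ge-c^2-\frac{15}4\|u\|_W^2$,
$$\Psi_s(\lambda^{s+1})-\tfrac{15}2\|\xi\|_W^2-\Gamma^*\ge\tfrac12\mathrm{gap}+\tfrac\varepsilon2\|\lambda^{s+1}\|^2-c^2. \tag{6}$$
Comparison with $\lambda^*$ bounds the left side by $\varepsilon\Theta/2+e$. By (4) and (5), $c^2\le\frac{49}4\varepsilon\Theta$ and $2e\le(57/51)^2\varepsilon\Theta$. Therefore
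$$\mathrm{gap}\le\varepsilon\big(\Theta-\|\lambda^{s+1}\|^2\big)+2c^2+2e\le27\varepsilon\Theta .$$
By Step 4, the middle expression is $o(\varepsilon)$.

*Step 6: the primal errors.* Let $\bar F=\sum_i(f_i(\bar x_i)+g_i(\bar z_i))$, and define
$$\mathcal L(\eta,\mu)=\bar F-F^*+\eta^\top(A\bar x-b)+\mu^\top(\bar x-\bar z).$$
The linearizations of $f_i^\diamond$ and $q_i$ in Lemma 2 are $\langle x_i,\cdot\rangle-f_i(x_i)$ and $\langle z_i,\cdot\rangle-g_i(z_i)$. Apply that lemma at $\lambda=(E\eta,\mu)$, and bound the linearized quadratic terms by the terms themselves. Jensen's inequality, (6) and $\|\lambda^s\|\le57\sqrt\Theta$ give
$$\mathcal L(\eta,\mu)\le c^2+\frac\varepsilon2\|\lambda\|^2+\frac{\varepsilon\|\lambda-\lambda^s\|^2}{2\cdot51^2}\le\varepsilon\big(14\Theta+\|\lambda\|^2\big).$$
The function $\mathcal L$ is affine, and $\mathcal L(\eta^*,\mu^*)\ge0$ by duality. The choices $\lambda=0$ and $\lambda=2\lambda^*$ give $|\bar F-F^*|\le18\varepsilon\Theta$. The choice
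$$\eta=\eta^*+\frac{A\bar x-b}{4\varepsilon m},\qquad\mu_i=\mu_i^*+\frac{\sigma_i(\bar x_i-\bar z_i)}{4\varepsilon}$$
gives $\|A\bar x-b\|^2/m+\sum_i\sigma_i\|\bar x_i-\bar z_i\|^2\le128\varepsilon^2\Theta$.

Finally, the output of stage $s\ge J$ is ready after $433(J2^J+2^{s+1})+4D+1$ rounds. For $T$ as in Theorem 2, the latest output therefore has $s\ge J$ and $2^s\ge T/3464$. So $\varepsilon\lesssim T^{-2}$. ∎

### B. Proof of Lemma 3

*Every ratio is at most every mass.* Take a certificate $X(\tau)=X(0)+\tau Z(\tau)$ and a mixing system. Let $P_\tau$ be the spectral projectors of $W$. The blocks $Z_{ii}\succeq0$ are constant, and $\deg Z_{ij}<d_{ij}$ for $i\ne j$. So (M2) and $\|V\|\le1$ give
$$\sum_\tau\langle Z(\tau),V^\top P_\tau V\rangle=\sum_i\langle Z_{ii},V_i^\top V_i\rangle\le\operatorname{tr}Z(1).$$
For $\tau>0$ we have $Z(\tau)\succeq-X(0)/\tau$. By (M3), the pseudoinverse satisfies $a^\top V^\top W^+Va\le\|a\|^2$ for $a\in\ker C$. Hence the terms with $\tau>0$ sum to at least $-\operatorname{tr}X(0)$.

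For $\tau=0$, we have $V^\top P_0V=C^\top(E^\top E)^{-1}C$, and $CZ(0)C^\top=\lim_{\tau\downarrow0}CX(\tau)C^\top/\tau\succeq0$. This term is therefore at least $\operatorname{tr}(CX'(0)C^\top)/m$. Altogether, $\operatorname{tr}(CX'(0)C^\top)\le m\operatorname{tr}X(1)$.

*The converse.* Fix $0<m_0<\mathcal M$. For $\tau\in(0,1]$ and a block vector $a$, form the triple
$$\Big((\tau^{l+1}a_ia_j^\top)_{i<j,\ 0\le l<d_{ij}},\ \ (\tau a_ia_i^\top)_i,\ \ \Pi aa^\top\Pi\Big).$$
In the ambient space, the last two components are symmetric and the third is supported on $\ker C$. Let $\mathcal K$ be the convex cone generated by these triples and by positive semidefinite slacks in the last two components. We claim that $\mathcal K$ does not contain
$$\Big((-\mathbf 1_{l=0}\,C_i^\top C_j/m_0),\ \ (I-C_i^\top C_i/m_0)_i,\ \ \Pi\Big). \tag{7}$$

Otherwise (7) is a finite sum of generators $(\tau_p,a^p)$ and slacks. Let $W=\operatorname{diag}(0_{B\times B},\tau_1,\tau_2,\dots)$. Let $V$ consist of $C/\sqrt{m_0}$ stacked above the rows $\sqrt{\tau_p}\,(a^p)^\top$, and let $E$ be $\sqrt{m_0}\,I$ stacked above zeros. The first component of (7) gives (M2), and the second then gives $\|V\|\le1$. The third gives $\sum_p(a^\top a^p)^2\le\|a\|^2$ on $\ker C$, which implies (M3) by Cauchy–Schwarz. This system has mass $m_0<\mathcal M$, a contradiction.

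So some nonzero linear functional is nonnegative on $\mathcal K$ and nonpositive at (7). Write its coefficients as $((2Z_{ij}^l),(Z_{ii}),\Lambda)$. Put $Z_{ij}(\tau)=\sum_lZ_{ij}^l\tau^l$, $Z_{ji}=Z_{ij}^\top$ and $X=\Lambda+\tau Z$.

The slacks give $Z_{ii}\succeq0$, and the generators give $a^\top X(\tau)a\ge0$. Also $C\Lambda=0$, so $X$ is a certificate. The inequality at (7) reads $\operatorname{tr}X(1)\le\operatorname{tr}(CX'(0)C^\top)/m_0$. Let $m_0\uparrow\mathcal M$. ∎

### C. Proof of Theorem 3

For the upper bound, take a system of mass at most $2\mathcal M$, tensor it with $I_k$, and apply Theorem 2. The rest of this part proves the lower bound. All matrix norms and inner products here are Frobenius.

*Step 1: normalization.* Take a certificate $X$ with ratio at least $\mathcal M/2$. Let $\gamma_i=(\operatorname{tr}X_{ii}(1))^{1/2}$ and $\tilde X_{ij}=X_{ij}/(\gamma_i\gamma_j)$. Blocks with $\gamma_i\gamma_j=0$ vanish, and we leave them zero.

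The $N\times N$ matrix $Y_{ij}(\tau)=\operatorname{tr}(C_i\tilde X_{ij}(\tau)C_j^\top)$ is positive semidefinite on $[0,1]$. It satisfies $Y(0)\gamma=0$ and $\gamma^\top Y'(0)\gamma\ge\frac{\mathcal M}2\|\gamma\|^2$. Let $q$ be a top unit eigenvector of $Y'(0)$ compressed to $\ker Y(0)$. Then, for some vector $p$,
$$Y(0)q=0,\qquad Y'(0)q=sq+Y(0)p,\qquad s\ge\mathcal M/2 .$$
Since $\tilde X(0)\succeq0$, the identity $q^\top Y(0)q=0$ also gives
$$\sum_iq_iC_i\tilde X_{ij}(0)=0\quad\text{for all }j. \tag{8}$$

*Step 2: a chain.* Expand $\tilde X(\sin^2\frac\omega2)=\sum_l\tilde X[l]e^{\mathrm il\omega}$, and expand $Y$ likewise. The coefficients are even in $l$, and
$$\sum_lY[l]=Y(0),\qquad\sum_ll^2Y[l]=-\tfrac12Y'(0).$$
Let $T\ge6D$ and $n=2T$. The block Toeplitz matrix of $\tilde X$ is positive semidefinite. So there are matrices $w_{i,t}$, $|t|\le n$, with a common number $\ell$ of columns, such that $w_{i,t}w_{j,t'}^\top=\tilde X_{ij}[t-t']$. They satisfy
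$$w_{i,t}w_{j,t'}^\top=0\ \text{ if }|t-t'|>d'_{ij},\qquad\sum_t\langle w_{i,t},\theta\rangle^2\le\|\theta\|^2. \tag{9}$$
The second property holds because the Gram matrix of $(w_{i,t})_t$ is Toeplitz with symbol $\operatorname{tr}\tilde X_{ii}\le1$.

Define
$$\alpha_t=(n^2-t^2)q-p/2,\qquad y=\sum_{i,t}\alpha_{i,t}C_iw_{i,t},\qquad\zeta_{i,t}=\langle C_iw_{i,t},y\rangle .$$
For $|t|\le n-D$, the moment identities give $\zeta_t=\sum_lY[l]\alpha_{t-l}=sq/2$. For the other $2D$ indices, $\alpha_t$ and $\zeta_t$ are $\mathcal O(n)$, with constants depending only on $G$, $C$ and $X$. Hence
$$\|y\|^2=\sum_t\alpha_t^\top\zeta_t=\tfrac23sn^3+\mathcal O(n^2)\le sn^3\qquad\text{for }T\ge T_0(G,C).$$
Rescale $y$ and $\zeta$ by $R/\sqrt{sn^3}$. Then
$$\|y\|\le R,\qquad\|\zeta_t\|^2=\frac{sR^2}{4n^3}\quad(|t|\le n-D). \tag{10}$$
Put $b_0=\sum_{i,t}\zeta_{i,t}C_iw_{i,t}$. By (8),
$$b_0w_{j,t}^\top=0\qquad(|t|\le n-2D). \tag{11}$$

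*Step 3: the instance.* Let $U\in\mathbb R^{\ell\times k}$ be uniformly random with orthonormal rows. Define
$$\psi_i(\theta)=\sum_{t:\ \zeta_{i,t}\ne0}\big(|\langle w_{i,t}U,\theta\rangle|-\tfrac12|\zeta_{i,t}|\big)_+^2 .$$
We call the summands *links*. By (9), $\psi_i$ is convex and 2-smooth, and $0\le\psi_i\le\|\theta\|^2$. Its gradient at $\theta_i^*=C_i^\top yU$ is $\sum_t\zeta_{i,t}w_{i,t}U$.

We next hide the links from large queries. Fix $\varrho>\max_i\|C_i^\top y\|$. Let $\vartheta(x)=\int_0^x\min\{1,v_+\}\,dv$, and put
$$\varphi_i(\theta)=\psi_i(\theta)+\varrho^2\,\vartheta\Big(\frac{2\|\theta\|^2-\psi_i(\theta)}{\varrho^2}-2\Big)\ \ge\ \psi_i(\theta).$$
This is a convex, coordinatewise nondecreasing function of the pair $(\psi_i,2\|\theta\|^2)$, so it is convex. It equals $\psi_i$ for $\|\theta\|\le\varrho$, and equals $2\|\theta\|^2-\frac52\varrho^2$ for $\|\theta\|^2\ge3\varrho^2$. Since $\|4\theta-\nabla\psi_i(\theta)\|\le4\|\theta\|$, it is smooth with constant $4+48=52$.

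Identify $\eta$ with a $B\times k$ matrix, and choose
$$H_i=\sqrt{\sigma_i}\,I,\qquad f_i^\diamond(-\sqrt{\sigma_i}\,\theta)=\varphi_i(\theta)/60,\qquad g_i=0,\qquad b=-b_0U/60 .$$
Then $f_i$ is $\sigma_i$-strongly convex. The dual objective is infinite unless $\mu=0$, and
$$60\,\Gamma(\eta,0)=\sum_i\varphi_i(C_i^\top\eta)-\langle b_0U,\eta\rangle .$$
Its gradient vanishes at $yU$, so the instance lies in $\mathcal P_k$.

*Step 4: the middle links stay hidden.* Fix the algorithm's random seed. Consider a modified run in which the oracles of round $r$ omit from $\psi_i$ all links with $|t|\le n-2D-r$.

The query $\theta$ of agent $i$ in round $r$ depends only on $b$ and on the oracles of agents $j$ in rounds $r'\le r-d'_{ij}$. In the modified run, it is therefore a function of $b_0U$ and of those $w_{j,t'}U$ with $|t'|>n-2D-r+d'_{ij}$. By (9) and (11), the rows of each omitted $w_{i,t}$ are orthogonal to the rows of $b_0$ and of these $w_{j,t'}$.

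Given this information, each row of $w_{i,t}U$ is uniform on a sphere in a subspace of dimension at least $k-\ell$. Since $\|w_{i,t}\|\le1$, the conditional mean of $\langle w_{i,t}U,\theta\rangle^2$ is at most $\|\theta\|^2/(k-\ell)$. The same bound holds for the output $\theta=C_i^\top\hat\eta$ and $|t|\le T-3D$, even if $\hat\eta$ uses the answers of all agents.

The number of these query–link pairs and the thresholds $|\zeta_{i,t}|/2>0$ do not depend on $k$. For large $k$, Chebyshev's inequality and a union bound give an event of probability at least $1/2$ on which
$$|\langle w_{i,t}U,\theta\rangle|\le|\zeta_{i,t}|/2$$
for all such pairs with $\|\theta\|\le2\varrho$. On this event the omitted links have zero value and gradient at these queries. Queries with $\|\theta\|>2\varrho$ see no links in either run. By induction on the rounds, the true and modified runs coincide on the event.

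*Step 5: the error.* The quantity $60(\Gamma(\hat\eta,0)-\Gamma^*)$ is the sum over $i$ of the Bregman divergences of $\varphi_i$ at $\hat\theta_i=C_i^\top\hat\eta$ from $\theta_i^*$. Work on the event of Step 4.

- If $\|\hat\theta_i\|\le2\varrho$, the divergence is at least that of $\psi_i$. Each link contributes a nonnegative amount, and a link with $|t|\le T-3D$ contributes at least $\zeta_{i,t}^2/4$.
- If $\|\hat\theta_i\|>2\varrho$, then $\varphi_i(\hat\theta_i)\ge2\varrho\|\hat\theta_i\|\ge\langle\nabla\varphi_i(\theta_i^*),\hat\theta_i\rangle$. The divergence is then at least $\langle\nabla\varphi_i(\theta_i^*),\theta_i^*\rangle-\varphi_i(\theta_i^*)=\frac34\sum_t\zeta_{i,t}^2$.

At least $T$ indices satisfy $|t|\le T-3D$. By (10), the error on the event is at least $sR^2/(7680T^2)$. Averaged over $U$ and the seed, it is at least $\mathcal MR^2/(30720T^2)$. Some fixed $U$ therefore gives at least this expected error.

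*Step 6: the local term.* Steps 1–5 also apply to a single agent with $C=1$ and $X(\tau)=\tau$, for which $s=1$. They give a random 1-smooth convex function $\Gamma_i$ with a minimizer of norm at most $R_i$, on which any $T$ queries leave expected error $\gtrsim R_i^2/T^2$.

Draw these functions independently. Take $H_i=0$, $b=0$, $g_i$ the indicator of $\{0\}$, and $f_i^\diamond(-\mu_i)=\Gamma_i(\mu_i)/\sigma_i$. The dual objective is $\sum_i\Gamma_i(\mu_i)/\sigma_i$, and the network queries each term at most $T$ times. The expected error is therefore $\gtrsim\sum_iR_i^2/(\sigma_iT^2)$. The larger of the two lower bounds is at least half their sum. ∎

### D. Proof of Theorem 4

The first inequality follows from the mass of an edge system. For the second, we may assume $\mathcal W>0$.

*Step 1: the dual program.* Both sides of (1) are invariant under a common translation, so we may fix $\eta_1=0$. Large multiples of $I$ are then strictly feasible weights. Semidefinite duality gives a matrix $\rho\succeq0$ of trace one and matrices $Y_i$, with $Y_1=0$, such that
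$$(Y_i-Y_j)(Y_i-Y_j)^\top\preceq\rho\ \text{ on edges},\qquad\mathcal W=\|\Pi(C_i^\top Y_i)_i\|_F^2 .$$
By connectivity, $Y_i=\rho^{1/2}Z_i$ with $\|Z_i-Z_j\|\le d_{ij}$. Let $a=(a_i)_i$ be $\Pi(C_i^\top Y_i)_i$, normalized so that $\|a\|_F=1$. For a family $K=(K_i)_i$ of matrices, put
$$\Lambda(K)=\sum_i\langle C_ia_i,\rho^{1/2}K_i\rangle .$$
Then $\Lambda(Z)=\sqrt{\mathcal W}$. Since $Ca=0$, $\Lambda$ vanishes on constant families. If all $\|K_i\|\le1$, Cauchy–Schwarz gives
$$|\Lambda(K)|\le\big(\operatorname{tr}\rho CC^\top\big)^{1/2}\le\|C\|\le\sqrt{\mathcal M}. \tag{12}$$

*Step 2: one partition.* Fix a partition of the agents. Call $\psi\ge0$ *adapted* if $|\psi_i-\psi_j|\le d_{ij}$ within a cell and $\psi_i+\psi_j\le d_{ij}$ across cells. If $\psi$ is adapted and $K$ is constant on cells with $\|K_i\|\le1$, we claim that
$$|\Lambda((\psi_iK_i)_i)|\le\tfrac32\sqrt{\mathcal M}. \tag{13}$$
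The integer part of $\psi$ is adapted, and (12) handles the fractional part. So it suffices to prove the bound $\frac12\sqrt{\mathcal M}$ for integer $\psi$.

Put $O_i=[K_i^\top,\ (I-K_i^\top K_i)^{1/2}]$, so that $O_iO_i^\top=I$. Define
$$F_i(\omega)=\big[\cos(\psi_i\omega)\,a_i,\ \ \sin(\psi_i\omega)\,a_iO_i\big],\qquad X_{ij}(\sin^2\tfrac\omega2)=F_i(\omega)F_j(\omega)^\top .$$
Within a cell, this block equals $\cos((\psi_i-\psi_j)\omega)\,a_ia_j^\top$. Across cells, it is an even trigonometric polynomial of degree at most $\psi_i+\psi_j$. Also $X(0)=aa^\top$. Thus $X$ is a certificate with $\operatorname{tr}X(1)=1$. Expanding at $\omega=0$ and using Lemma 3,
$$\mathcal M\ge4\Big\|\sum_i\psi_iC_ia_iO_i\Big\|_F^2\ge4\Big\|\sum_i\psi_iC_ia_iK_i^\top\Big\|_F^2\ge4\,\Lambda((\psi_iK_i)_i)^2 .$$
The last step uses $\|\rho^{1/2}\|_F=1$. This proves (13).

*Step 3: all scales.* Let $l_*=\lceil\log_2D\rceil$. For $0\le l<l_*$, draw independent partitions from Lemma 1 with $\Delta=2^l$. At level $l_*$, use a single cell. Put $r_l=2^l/(c_0\log2N)$, and let $o_l(i)$ be the least vertex in the level-$l$ cell of $i$. Define
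$$\phi_l(i)=\min\{1,\ \operatorname{dist}(i,\text{other cells})/r_l\},\qquad Z_i^l=\frac{\mathbb E[\phi_l(i)Z_{o_l(i)}]}{\mathbb E\phi_l(i)},$$
with $\phi_{l_*}=1$. Both $\phi_l$ and $\mathbb E\phi_l$ are $(1/r_l)$-Lipschitz, and $\mathbb E\phi_l\ge1/2$. The family $Z^{l_*}$ is constant, and $\|Z_i-Z_i^0\|\le1$.

By independence,
$$Z_i^l-Z_i^{l+1}=\mathbb E\big[\psi_i\,(Z_{o_l(i)}-Z_{o_{l+1}(i)})\big],\qquad\psi_i=\frac{\phi_l(i)\,\phi_{l+1}(i)}{\mathbb E\phi_l(i)\ \mathbb E\phi_{l+1}(i)} .$$
The matrix factor has norm at most $3\cdot2^l$, and it is constant on the cells of the common refinement of the two partitions. The function $\psi$ is $(24/r_l)$-Lipschitz, and $\psi_i\le4d_{ij}/r_l$ whenever $j$ lies in another cell of the refinement. Hence $r_l\psi/24$ is adapted, and (13) gives
$$|\Lambda(Z^l-Z^{l+1})|\le108\,c_0\log(2N)\sqrt{\mathcal M}.$$
Sum over $l$ and apply (12) to $Z-Z^0$. This yields $\sqrt{\mathcal W}\le(1+108\,c_0\,l_*\log2N)\sqrt{\mathcal M}$. Together with $\|C\|^2\le\mathcal M$, this proves the theorem. ∎
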